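# Small-Loss Regret in the Online Selection of Generative Models by Fréchet Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms select a generative model by estimating the Fréchet Distance (FD) of every candidate, which is expensive in a high-dimensional embedding. In practice, however, the pool often contains a model whose FD is tiny compared with the variance of the real data. In this work, we ask whether one good model makes all the others cheaper to discard. For Gaussian embeddings, we show that it does and determine by how much. Consider $G$ models, $T$ steps, dimension $d$, a real covariance of trace $\tau$ and norm $\rho$, and scores of at most $\tau$, the best being $\mathrm{FD}^*$. We give an algorithm with regret
$$\widetilde O\Big(G\tau+\mathrm{FD}^*\min\{\sqrt{GdT},\,Gd\}+\sqrt{GT\,\mathrm{FD}^*(\mathrm{FD}^*+\rho)}\Big).$$
The dimension appears only multiplied by the best score, which the algorithm need not know. If one model is perfect, the regret is $O(G\tau\log T)$ in every dimension. For isotropic real data, we prove a lower bound that matches up to logarithmic factors at every horizon. The main tool is a statistic that approximates FD from $n\ll d$ samples within a factor $O(\sqrt{d/n})$ and a dimension-free additive error. We show that this factor is also optimal up to logarithms.

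## 1 INTRODUCTION

The Fréchet Distance between embedded real and generated data is the usual score for comparing image generators (Heusel et al., 2017). Since generation is expensive, Hu, Leung and Farnia (2025) cast model selection as a multi-armed bandit, in which every sample from a suboptimal model is charged that model's excess FD. For Gaussian embeddings, their FD-UCB algorithm has regret $\widetilde O(T^{3/4})$.

The main difficulty is the dimension. For real covariance $(\tau/d)I$, their bound is of order $\tau(Gd)^{1/4}T^{3/4}$ even when a candidate matches the real distribution exactly. It is therefore trivial until $T\approx Gd$. The recent optimal and unbiased FD estimators also require order $d$ samples per model (Chen et al., 2026; Odunlami, 2026).

These guarantees ignore a feature of actual candidate pools. For Inception embeddings of ImageNet, $d=2048$ and Hu et al. measure $\tau\approx181$. One of their candidates, DiT-XL/2, has a reported score of $2.27$ (Peebles and Xie, 2023). To discard another candidate, the evaluator only has to show that its score exceeds this small number. This suggests a question:

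> *How does the cost of online selection depend on the quality of the best model in the pool?*

In an ordinary bandit, a small optimal loss reduces the variance term of the regret. We find that for FD it also controls the whole dependence on the dimension. Our contributions are:

- Constructing a statistic that approximates FD within a factor $O(\sqrt{1+d/n})$ and additive error $O(\tau/n)$, for every real covariance (Theorem 1).
- Developing an optimistic algorithm with the regret stated in the abstract, which uses no parameter of any generator (Theorems 2 and 3).
- Proving that the approximation factor and the regret are optimal up to logarithmic factors (Theorems 4 and 5).

## 2 RELATED WORK

**Online selection of generative models.** We use the protocol and Gaussian model of Hu et al. (2025). Rezaei et al. (2025) and Dibaei Nia and Farnia (2026) study mixtures of generators. The latter obtain $\widetilde O(\sqrt T)$ FD regret under boundedness, conditioning and interiority assumptions, with dimension-dependent constants. We know of no earlier bound that adapts to $\mathrm{FD}^*$. Small-loss bounds for scalar losses go back to Allenberg et al. (2006), and medians were used within UCB by Bubeck et al. (2013).

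**Estimation of FD.** Tiomoko and Couillet (2019) give an asymptotic random-matrix correction. Chen et al. (2026) obtain the optimal additive error $\sqrt{d/n}$ for covariances of bounded norm and $n\gtrsim d$. Odunlami (2026) constructs an unbiased estimator for $n\ge2d+1$. Our supporting Proposition 1 also concerns $n\gtrsim d$; we prove it because we need a leading error term that vanishes with the score. It combines an integral formula for the matrix square root, a device also used by Chen et al., with the log-determinant bias correction of Cai et al. (2015).

**Testing with tolerance.** Our starting point is the covariance test statistic of Cai and Ma (2013). Bhattacharyya et al. (2024) use it for tolerant testing in Frobenius norm, but a small FD does not imply a comparably small Frobenius distance. Canonne et al. (2022) quantify the price of tolerance for discrete distributions, which is the closest analogue of Theorems 1 and 4. Kong and Valiant (2017) estimate bounded covariance spectra from $n\ll d$ samples.

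**Proof techniques.** Lemma 1 uses the triangular coupling of Talagrand (1996). The lower bound uses moment-matching priors (Lepski et al., 1999; Wu and Yang, 2016) and a Hermite expansion of the spiked Wishart likelihood (Bandeira et al., 2020). The scale $\sqrt{d/n}$ is the spike threshold of Baik et al. (2005).

## 3 PRELIMINARIES

### 3.1 Fréchet Distance

The real mean and covariance $R\succ0$ are known. After a translation and a rotation, the mean is $0$ and $R=\mathrm{diag}(r_1,\dots,r_d)$ with $r_1\ge\dots\ge r_d$. Put $\tau=\operatorname{Tr}R$ and $\rho=r_1$. A generator with embedding law $\mathcal N(\mu,\Sigma)$, $\Sigma\succeq0$, has score
$$F=\|\mu\|^2+B^2(\Sigma,R),\qquad B^2(\Sigma,R)=\operatorname{Tr}\big[\Sigma+R-2(R^{1/2}\Sigma R^{1/2})^{1/2}\big].$$
Here $B$ is a metric, and $B^2$ is the minimum of $\mathbb E\|X-X'\|^2$ over couplings of the two centered Gaussians. The minimum is attained by a Gaussian coupling (Bhatia et al., 2019). Averaging joint covariances shows that $B^2$ is convex, and Minkowski's inequality gives
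$$\operatorname{Tr}\Sigma\le2(\tau+F),\qquad\|\Sigma\|\le2(\rho+F).\tag{1}$$

### 3.2 Notation

The letters $c,C$ denote positive universal constants that may change between lines. We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathrm{sd}$ for the standard deviation. The matrix $\Gamma^\circ$ is $\Gamma$ with its diagonal set to zero. Our two error scales are
$$a_k(v)=v\sqrt{1+d/k}+\frac\tau k,\qquad e_k(v)=\sqrt{\frac{v(v+\rho)}k}+\frac\tau k .$$

## 4 ONLINE SELECTION WITH A GOOD CANDIDATE

There are $G$ unknown Gaussian generators, with scores $\mathrm{FD}_g$. At step $t$, the evaluator chooses $g_t$ and receives one fresh sample from it. With $\mathrm{FD}^*=\min_g\mathrm{FD}_g$ and $\Delta_g=\mathrm{FD}_g-\mathrm{FD}^*$, the regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Delta_{g_t}.$$

A generator that always outputs the real mean has score $\tau$. We measure the value of a good candidate among pools whose members are no worse than this:
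$$\mathrm{Reg}^*_T(\varepsilon)=\inf_{\text{evaluators}}\ \sup\big\{\mathbb E\,\mathrm{Regret}(T):\ \mathrm{FD}^*\le\varepsilon,\ \max_g\mathrm{FD}_g\le\tau\big\}.$$
The infimum allows evaluators that know $\varepsilon$. Ours uses neither constraint.

## 5 SMALL-LOSS EVALUATION AND SELECTION

Take $2k$ samples $X_1,\dots,X_{2k}$ from a generator with score $F$. Let $\widehat m$ be the inner product of the averages of the odd-indexed and even-indexed samples. It is unbiased for $\|\mu\|^2$. The differences $\xi_a=(X_{2a-1}-X_{2a})/\sqrt2$ are i.i.d. $\mathcal N(0,\Sigma)$.

For $m\in[d]$, let $\Gamma^{(m)}$ be the $k\times k$ Gram matrix of the first $m$ coordinates of the vectors $R^{-1/2}\xi_a$. Define
$$U_m(\Gamma)=\frac{\|\Gamma^\circ\|_F^2}{k(k-1)}-\frac2k\operatorname{Tr}\Gamma+m,$$
$$W_m=\Big[\inf_{S\succeq0}\Big\{U_m(\Gamma^{(m)}-S)+\frac{640\sqrt{1+m/k}}{k}\operatorname{Tr}S\Big\}\Big]_+.\tag{2}$$

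If $\lambda_i$ are the eigenvalues of the covariance of these coordinates, then $U_m(\Gamma^{(m)})$ is unbiased for $\sum_i(\lambda_i-1)^2$. It thus charges a large eigenvalue quadratically, whereas FD charges it linearly. The convex program (2) allows such eigenvalues to be removed at a linear price. The price is set by the spectral norm of the Gram matrix's noise.

With $w_m=r_m-r_{m+1}$, $r_{d+1}=0$, and a sufficiently large universal $C_0$, set
$$A_k=96\sum_{m=1}^dw_mW_m+2\widehat m+C_0\tau/k .$$

**Theorem 1 (Multiplicative approximation of FD).** *There are universal constants $k_0,C_1$ such that, for every $R$, every Gaussian generator and every $k\ge k_0$, with probability at least $0.9$,*
$$F\le A_k\le C_1\Big(F\sqrt{1+d/k}+\frac\tau k\Big)=C_1a_k(F).$$

Close competitors need a finer estimate, which becomes available at $k\ge2d$.

**Proposition 1.** *For $k\ge2d$, the statistic $D_k$ defined in (8) satisfies $\mathbb ED_k=F$ and*
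$$\mathrm{sd}(D_k)\le2\sqrt{\|\Sigma\|F/k}+4(\tau+\operatorname{Tr}\Sigma)/k\le12\,e_k(F).$$

Given $n$ samples and $\delta\in(0,1)$, let $\ell$ be the least odd integer exceeding $4\log(2/\delta)$, and let $k=\lfloor n/(2\ell)\rfloor$. Let $\bar A,\bar D$ be the medians of $A_k,D_k$ over $\ell$ disjoint blocks of $2k$ samples. The optimistic score is the smallest value compatible with both:
$$\widehat{\mathrm{FD}}^{\,n}=\min\big\{v\ge0:\ \bar A\le C_1a_k(v),\ \text{ and }\ \bar D\le v+48e_k(v)\text{ if }k\ge2d\big\}.\tag{3}$$
For $k<k_0$, put $\widehat{\mathrm{FD}}^{\,n}=-\infty$.

**Theorem 2 (Optimistic FD score).** *Let $k\ge k_0$. With probability at least $1-\delta$, we have $\widehat{\mathrm{FD}}^{\,n}\le F$, and every $v\ge\widehat{\mathrm{FD}}^{\,n}$ satisfies*
$$F-v\le C\Big(e_k(v)+v\sqrt{d/k}\;\mathbf 1\{k<2d\}\Big).\tag{4}$$

**Remark 1 (No generator parameters).** The bonus of FD-UCB contains norms of the unknown generator covariance. The score (3) depends only on the samples, $R$ and $\delta$.

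---

**Algorithm 1: Relative FD-UCB**

**Input:** $R$, horizon $T$, failure probability $\delta$.

1. Set every model's score to $-\infty$.
2. For $t=1,\dots,T$:
   - Draw a sample from a model $g_t$ of smallest score.
   - Recompute its score by (3), with failure probability $\delta/(GT)$.

---

**Theorem 3 (Regret).** *Let $\ell=\Theta(\log(2GT/\delta))$ be the number of blocks used by Algorithm 1. For every $R$ and every Gaussian pool, with probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le C\Big(\ell\sum_g(\tau+\Delta_g)+\mathrm{FD}^*\min\{\sqrt{\ell GdT},\,\ell Gd\}+\sqrt{\ell GT\,\mathrm{FD}^*(\mathrm{FD}^*+\rho)}\Big).$$
*On the same event, the number of samples from each suboptimal model satisfies*
$$N_g\le C\ell\Big(1+\frac{\tau}{\Delta_g}+d\min\Big\{1,\frac{\mathrm{FD}^*}{\Delta_g}\Big\}^2+\frac{\mathrm{FD}^*(\mathrm{FD}^*+\rho)}{\Delta_g^2}\Big).$$

Thus a model whose gap is $K\ge1$ times the best score pays for only $d/K^2$ dimensions. When $\mathrm{FD}^*=0$, the bounds do not depend on $d$, even logarithmically. The proofs for this section are in Appendix A.

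## 6 LOWER BOUNDS

A prior on generators induces a law on $n$ samples, by drawing one generator and then sampling from it. Call two priors *$n$-indistinguishable* if these laws are within $1/4$ in total variation.

**Theorem 4 (Price of tolerance).** *There is a universal $C_2$ with the following property. Let $R=(\tau/d)I$ and $d\ge2$, and suppose that*
$$n\ge C_2\log d,\qquad\vartheta:=C_2\sqrt{n/d}\,\log^2d\le\tfrac12,\qquad2\tau/d\le\Delta\le\tau/C_2.$$
*Then there are $n$-indistinguishable priors on centered Gaussian generators, one supported on $\{F\le\vartheta\Delta\}$ and the other on $\{\Delta\le F\le\tau\}$.*

Consequently, the factor in Theorem 1 is optimal up to $O(\log^2d)$ in this range. Indeed, suppose a statistic lies in $[F,\kappa F+C'\tau/n]$ with probability $0.9$, and $n>2C'C_2$. If $\kappa\le1/(2\vartheta)$, thresholding it at $\Delta=\tau/C_2$ would distinguish the priors.

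**Theorem 5 (Minimax small-loss regret).** *Let $R=(\tau/d)I$, $d\ge2$, $T\ge G\ge2$ and $0\le\varepsilon\le\tau/8$. Put*
$$\mathcal R=\min\Big\{T\tau,\ \ G\tau+\varepsilon\min\{\sqrt{GdT},Gd\}+\sqrt{GT\varepsilon(\varepsilon+\rho)}\Big\}.$$
*Then*
$$\frac{c\,\mathcal R}{\log^4d}\le\mathrm{Reg}^*_T(\varepsilon)\le C\,\mathcal R\log T.$$

At $T=Gd$, for example, the minimax regret is $\widetilde\Theta(G\tau+Gd\varepsilon)$. As $\varepsilon$ falls from $\tau/8$ to $\tau/d$, it drops from nearly linear in $T$ to nearly the cost of sampling each model once. The proofs are in Appendix B.

**Remark 2 (Bounded embeddings).** Boundedness cannot replace Gaussianity. For even $d$, compare the uniform law on all signed coordinate vectors of length $\sqrt\tau$ with the uniform law on those belonging to a random half of the coordinates. Against $R=(\tau/d)I$, the scores are $0$ and $(2-\sqrt2)\tau$. The sample laws agree conditionally on no coordinate repeating, so the priors are $\lfloor\sqrt d/2\rfloor$-indistinguishable. The proof of Lemma 3 then gives regret at least $c\tau\min\{T,G\sqrt d\}$ with $\mathrm{FD}^*=0$.

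## 7 CONCLUSION

In the Gaussian model, the dimension affects FD-based selection only in proportion to the best candidate's score. We determined this dependence up to logarithmic factors. The upper bound holds for every real covariance, while the matching lower bound is for isotropic data; fast spectral decay may allow more. We have not optimized the constants or the running time, and we report no experiments. Finding the weakest distributional condition that permits dimension-free regret remains open.

## A PROOFS IN SECTION 5: UPPER BOUNDS

### A.1 Proof of Theorem 2: Optimistic FD Score

By Theorem 1, each block satisfies $F\le A_k\le C_1a_k(F)$ with probability at least $0.9$. If $k\ge2d$, the same is true of $|D_k-F|\le48e_k(F)$, by Proposition 1 and Chebyshev's inequality. By Hoeffding's inequality, each median violates its bound with probability at most $e^{-0.32\ell}\le\delta/2$.

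Suppose neither does. Then $F$ is feasible in (3), so $\widehat{\mathrm{FD}}^{\,n}\le F$. Every $v\ge\widehat{\mathrm{FD}}^{\,n}$ is also feasible, since $a_k$ and $e_k$ are increasing. Hence $F\le\bar A\le C_1a_k(v)$.

If $k<2d$, this gives (4), because $1+d/k\le3d/k$. If $k\ge2d$, it gives $F\le C(v+\tau/k)$. Since $\rho\le\tau$, we then have
$$e_k(F)\le F/\sqrt k+\sqrt{F\rho/k}+\tau/k\le Ce_k(v).$$
Therefore $F\le\bar D+48e_k(F)\le v+Ce_k(v)$. ∎

### A.2 Proof of Theorem 3: Regret

Draw $T$ samples from each model in advance. With probability at least $1-\delta$, Theorem 2 holds for every model and every prefix with $k\ge k_0$. Write $\varepsilon=\mathrm{FD}^*$. An optimal model's score never exceeds $\varepsilon$, so neither does the score of a selected model.

Consider the last selection of a suboptimal model $g$, at which $k=\lfloor(N_g-1)/(2\ell)\rfloor$. If $k<k_0$, then $N_g\le C\ell$. Otherwise $\ell k\le N_g\le4\ell k$, and (4) with $v=\varepsilon$ gives
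$$\Delta_g\le C\Big(\frac\tau k+\varepsilon\sqrt{\frac dk}\,\mathbf 1\{k<2d\}+\sqrt{\frac{\varepsilon(\varepsilon+\rho)}k}\Big).$$
One of the three terms is at least $\Delta_g/(3C)$, which proves the bound on $N_g$. Multiplying the display by $4\ell k$ gives
$$N_g\Delta_g\le C\Big(\ell\tau+\varepsilon\min\{\sqrt{\ell dN_g},\ell d\}+\sqrt{\ell\varepsilon(\varepsilon+\rho)N_g}\Big).$$
Sum over $g$, using $\sum_g\sqrt{N_g}\le\sqrt{GT}$. ∎

### A.3 Proof of Theorem 1: Multiplicative Approximation

Let $K=R^{-1/2}\Sigma R^{-1/2}$, let $K_m$ be its leading $m\times m$ block, and put
$$\beta_m=B^2(K_m,I)=\operatorname{Tr}\big[(K_m^{1/2}-I)^2\big].$$
We use two lemmas, proved in A.4 and A.5.

**Lemma 1 (Reduction to isotropic references).**
$$\sum_mw_m\beta_m\le B^2(\Sigma,R)\le12\sum_mw_m\beta_m.$$

**Lemma 2 (Penalized Gram statistic).** *For $k\ge k_0$ and every $m$,*
$$\mathbb EW_m\le C\big(\beta_m\sqrt{1+m/k}+m/k\big),\qquad\mathbb P\big(W_m<\beta_m/2-Cm/k\big)\le0.01.$$

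Let $W=\sum_mw_mW_m$. Since $\sum_mmw_m=\tau$, the lemmas and Markov's inequality give $W\le Ca_k(F)$ with probability at least $0.99$.

Let $\mathcal I$ be the random set of indices at which the lower bound of Lemma 2 fails. Then
$$\mathbb E\sum_{m\in\mathcal I}w_m\beta_m\le0.01\sum_mw_m\beta_m.$$
With probability at least $0.98$, these indices therefore carry at most half of the sum. As every $W_m\ge0$, on that event
$$W\ge\tfrac14\sum_mw_m\beta_m-C\tau/k\ge B^2(\Sigma,R)/48-C\tau/k.$$

Finally,
$$\operatorname{Var}\widehat m=2\mu^\top\Sigma\mu/k+\operatorname{Tr}(\Sigma^2)/k^2,\tag{5}$$
so $\mathrm{sd}(\widehat m)\le4e_k(F)$ by (1). For large $k_0$, Chebyshev's inequality and AM–GM give, with probability at least $0.99$,
$$\big|\widehat m-\|\mu\|^2\big|\le40e_k(F)\le F/2+C\tau/k.$$
On these three events, $F-C\tau/k\le96W+2\widehat m\le Ca_k(F)$. Choosing $C_0$ and then $C_1$ large proves the theorem. ∎

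### A.4 Proof of Lemma 1

Let $(X,X')$ optimally couple $\mathcal N(0,\Sigma)$ and $\mathcal N(0,R)$. Whitening their first $m$ coordinates gives
$$\beta_m\le\sum_{i\le m}\mathbb E(X_i-X'_i)^2/r_i.$$
Since $\sum_{m\ge i}w_m=r_i$, the first inequality follows.

For the second, put $\Sigma'=(\Sigma+R)/2$, and let $K'=(K+I)/2=LL^\top$ be the Cholesky factorization. Use the coupling $(R^{1/2}LZ,R^{1/2}Z)$ with $Z$ standard Gaussian. Since $L_{ii}\ge1+\log L_{ii}$,
$$\begin{aligned}B^2(\Sigma',R)&\le\sum_ir_i(K'_{ii}+1-2L_{ii})\le\sum_ir_i(K'_{ii}-1-\log L_{ii}^2)\\&=\sum_mw_m(\operatorname{Tr}K'_m-m-\log\det K'_m).\end{aligned}$$

For $t\ge0$, we have
$$\frac{t^2-1}2-\log\frac{t^2+1}2\le(t-1)^2.$$
Indeed, the right side minus the left vanishes at $1$ and has derivative $(t-1)(t^2-t+2)/(1+t^2)$. Applying this to the eigenvalues of $K_m^{1/2}$ gives $B^2(\Sigma',R)\le\sum_mw_m\beta_m$.

Convexity gives $B(\Sigma,\Sigma')\le B(\Sigma,R)/\sqrt2$. By the triangle inequality,
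$$B^2(\Sigma,R)\le(1-2^{-1/2})^{-2}B^2(\Sigma',R)\le12B^2(\Sigma',R).\qquad∎$$

### A.5 Proof of Lemma 2

Drop the index $m$ from $U,W,\beta$, and put $M=\sqrt{1+m/k}$. Let $\lambda\in\mathbb R^m$ list the eigenvalues of $K_m$. The Gram matrix has the law of $\Gamma_\lambda$, where
$$\Gamma_y=\sum_{i=1}^my_iz_iz_i^\top,\qquad z_i\ \text{i.i.d. }\mathcal N(0,I_k).$$

**(1) A variance bound.** Let $y,u\in\mathbb R_+^m$ satisfy $y_i\ge2$ whenever $u_i>0$. Define
$$\Lambda(y,u)=\frac{2\langle\Gamma_y^\circ,\Gamma_{y+u}\rangle-\|\Gamma_y^\circ\|_F^2}{k(k-1)}-\frac2k\operatorname{Tr}\Gamma_{y+u}+m,$$
so that $\Lambda(y,0)=U(\Gamma_y)$. Put
$$q=yy^\top+yu^\top+uy^\top,\qquad E^a_{ij}=z_{ia}z_{ja}-\delta_{ij},$$
$$h_i=(y_i-1)^2+2u_i(y_i-1)\ge0,\qquad h=\sum_ih_i.$$
Expanding gives
$$\Lambda(y,u)=h+\frac2k\sum_{a,i}(h_i+y_i-1+u_i)E^a_{ii}+\frac1{k(k-1)}\sum_{a\ne b}\sum_{i,j}q_{ij}E^a_{ij}E^b_{ij}.$$

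The matrices $E^a$ are independent. Their entries with $i\le j$ are centered and uncorrelated, with variance $2$ on the diagonal and $1$ off it. Also $u_i\le h_i/2$ and $\sum_i(y_i-1)^2\le h$. Hence the linear term has variance at most $8(\frac32h+\sqrt h)^2/k$, and the quadratic term at most $8\|q\|_F^2/(k(k-1))$. Thus
$$\mathbb E\Lambda(y,u)=h,\qquad\mathrm{sd}\,\Lambda(y,u)\le C\Big(\frac{h+\sqrt h}{\sqrt k}+\frac{\|y\|^2+\|y\|\|u\|}k\Big).\tag{6}$$

**(2) Upper bound.** Let $x_i=(\lambda_i-2)_+$, and take $y=\lambda-x$ and $u=0$. Then $\|y\|^2\le4m$ and $h\le(1+\sqrt2)^2\beta$. Moreover $\sum_ix_i\le2\beta$, because
$$2(\sqrt t-1)^2-(t-2)=(\sqrt t-2)^2\ge0.$$
Choosing $S=\Gamma_x$ in (2) and applying (6) gives
$$\mathbb EW\le\mathbb E|\Lambda(y,0)|+640M\sum_ix_i\le C(M\beta+m/k).$$

**(3) Lower bound.** Let $\eta=\min\{1,M/\|x\|\}$, with $\eta=1$ if $x=0$. This time take
$$y=\lambda-x+\eta x,\qquad u=(1-\eta)x.$$
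Then $y+u=\lambda$, and
$$\|y\|\le2\sqrt m+M\le4\sqrt m,\qquad\|y\|_\infty\le3M,\qquad h\ge2\eta\langle u,x\rangle=2M\|u\|.$$
Since $M\ge\sqrt{m/k}$, it follows that $\|y\|\|u\|\le2\sqrt k\,h$.

We also have $h\ge\beta$. Indeed, $h_i=(\lambda_i-1)^2$ if $\lambda_i\le2$, and $h_i\ge\lambda_i-1$ otherwise. Both are at least $(\sqrt{\lambda_i}-1)^2$. For large $k_0$, (6), Chebyshev's inequality and AM–GM now give
$$\Lambda(y,u)\ge\beta/2-Cm/k\quad\text{with probability at least }0.995.$$

It remains to show that $W\ge\Lambda(y,u)$ with high probability. Laurent and Massart (2000, Lemma 1) show that, for i.i.d. standard normal $g_i$ and $y\ge0$,
$$\mathbb P\Big(\Big|\sum_iy_i(g_i^2-1)\Big|>2\|y\|\sqrt t+2\|y\|_\infty t\Big)\le2e^{-t}.$$
Apply this with $t=4k$ to the quadratic form of $\Gamma_y-\mathbb E\Gamma_y$ on a $1/4$-net of the unit sphere of size at most $9^k$. With probability at least $1-2e^{-k}$,
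$$\|\Gamma_y-\mathbb E\Gamma_y\|\le2(16\sqrt{mk}+24Mk)\le80Mk.$$
Since $\mathbb E\Gamma_y$ is diagonal, this gives $\|\Gamma_y^\circ\|\le160Mk$.

Every matrix $N$ satisfies $\|N^\circ\|_F^2\ge2\langle\Gamma_y^\circ,N\rangle-\|\Gamma_y^\circ\|_F^2$. Hence, simultaneously for all $S\succeq0$,
$$U(\Gamma_\lambda-S)\ge\Lambda(y,u)-\frac{2\langle\Gamma_y^\circ,S\rangle}{k(k-1)}\ge\Lambda(y,u)-\frac{640M}k\operatorname{Tr}S.$$
Thus $W\ge\Lambda(y,u)$ on this event, which proves the lemma. ∎

### A.6 Proof of Proposition 1

Let $H=R^{1/2}\Sigma R^{1/2}$ and $\Phi(Q)=\operatorname{Tr}Q-d-\log\det Q$. For $s>0$, put
$$J_s=(R^2+s^2I)^{-1/2},\qquad Q_s=J_s(H+s^2I)J_s.$$
We use $\int_0^\infty(x^2+s^2)^{-1}ds=\pi/(2x)$ and $\int_0^\infty\log(1+x^2/s^2)\,ds=\pi x$. They give
$$\frac2\pi\int_0^\infty\Phi(Q_s)\,ds=(\operatorname{Tr}\Sigma-\tau)-2(\operatorname{Tr}H^{1/2}-\tau)=B^2(\Sigma,R).\tag{7}$$

With auxiliary standard Gaussian vectors $Z_a$, the vectors $Y_a=J_s(R^{1/2}\xi_a+sZ_a)$ are i.i.d. $\mathcal N(0,Q_s)$. Put
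$$\widehat Q_s=\frac1k\sum_aY_aY_a^\top,\qquad\Xi=Q_s^{-1/2}[Y_1,\dots,Y_k].$$
The matrix $\Xi$ has i.i.d. standard Gaussian entries, so $b=\mathbb E\Phi(\Xi\Xi^\top/k)$ depends only on $k$ and $d$. Define
$$D_k=\widehat m+\frac2\pi\int_0^\infty\big(\mathbb E_Z\Phi(\widehat Q_s)-b\big)\,ds,\tag{8}$$
where $\mathbb E_Z$ averages over the auxiliary vectors only. With $\Psi=\Phi(\Xi\Xi^\top/k)-b$, we have the identity
$$\Phi(\widehat Q_s)-b=\Phi(Q_s)+\operatorname{Tr}[(I-Q_s^{-1})(\widehat Q_s-Q_s)]+\Psi.$$
The first term integrates to (7), and the other two are centered. We bound them in turn, which also proves that (8) converges absolutely almost surely.

**(1) Linear term.** Write $R^{1/2}\xi_a=H^{1/2}g_a$ with standard Gaussian $g_a$, and let $S_0=\frac1k\sum_ag_ag_a^\top$. After $\mathbb E_Z$, the linear term is
$$\operatorname{Tr}\big[H^{1/2}\big(J_s^2-(H+s^2I)^{-1}\big)H^{1/2}(S_0-I)\big].$$
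Its contribution to (8) is $\operatorname{Tr}[P(S_0-I)]$, where $P=H^{1/2}R^{-1}H^{1/2}-H^{1/2}$. For $V=R^{-1/2}H^{1/2}$, we have
$$VV^\top=\Sigma,\qquad P=V^\top(V-R^{1/2}),\qquad\|V-R^{1/2}\|_F^2=B^2(\Sigma,R).$$
The contribution therefore has variance $2\|P\|_F^2/k\le2\|\Sigma\|B^2(\Sigma,R)/k$.

**(2) Variance of $\Psi$.** By Bartlett's decomposition, the Cholesky factor of $\Xi\Xi^\top$ has independent entries. Its squared diagonal entries are $\chi^2_p$ for $p=k,\dots,k-d+1$, and the entries below the diagonal are standard normal. The trigamma function satisfies $\psi'(x)\le x^{-1}+x^{-2}$, so
$$\operatorname{Var}\big(\chi_p^2/k-\log\chi_p^2\big)=\frac{2p}{k^2}-\frac4k+\psi'(p/2)\le\frac{2(k-p)^2}{pk^2}+\frac4{p^2}.$$
As $k\ge2d$, summing gives
$$\mathbb E\Psi^2\le\frac{d(2d+16)+d(d-1)}{k^2}\le\frac{18d^2}{k^2}.$$
The Cholesky entries other than the first are independent of the first row $\Xi_1$. The case $p=k$ therefore gives $\operatorname{Var}\mathbb E[\Psi\mid\Xi_1]\le4/k^2$.

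**(3) Averaging over the noise.** The function $\Psi$ is invariant under left multiplication of $\Xi$ by orthogonal matrices. After such a transformation, row $i$ is $\sqrt{\alpha_i}\,G_i+\sqrt{1-\alpha_i}\,G_i'$. Here the $\alpha_i$ are the eigenvalues of $H(H+s^2I)^{-1}$, the vectors $G_i,G_i'$ are independent standard Gaussians, and $\mathbb E_Z$ integrates out the $G_i'$.

Decompose $\Psi=\sum_{\varnothing\ne\mathcal J\subseteq[d]}\Psi_{\mathcal J}$, where $\Psi_{\mathcal J}$ collects the Hermite terms involving exactly the rows in $\mathcal J$. By Mehler's formula, averaging multiplies a term of degree $j$ in row $i$ by $\alpha_i^{j/2}$. Since $\Psi$ is even in each row, every positive degree is at least $2$. Thus
$$\mathbb E(\mathbb E_Z\Psi)^2\le\sum_{\mathcal J}\mathbb E\Psi_{\mathcal J}^2\prod_{i\in\mathcal J}\alpha_i^2.$$

By symmetry, $\mathbb E\Psi_{\mathcal J}^2$ depends only on $|\mathcal J|$. Over sets of any fixed size at least $2$, the average of the product is at most the average of $\alpha_i\alpha_j$ over distinct pairs. This is at most $(\sum_i\alpha_i)^2/d^2$. Step (2) then yields
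$$\mathbb E(\mathbb E_Z\Psi)^2\le\frac{4+18}{k^2}\Big(\sum_i\alpha_i\Big)^2.$$
Also,
$$\frac2\pi\int_0^\infty\sum_i\alpha_i\,ds=\operatorname{Tr}H^{1/2}\le\frac{\tau+\operatorname{Tr}\Sigma}2.$$
By Minkowski's inequality, the contribution of $\Psi$ to (8) has standard deviation at most $3(\tau+\operatorname{Tr}\Sigma)/k$.

Adding the standard deviations from step (1) and from (5) proves the first bound of the proposition. The second follows from (1). ∎

## B PROOFS IN SECTION 6: LOWER BOUNDS

### B.1 Proof of Theorem 5: Minimax Regret

The upper bound follows from Theorem 3 with $\delta=1/T$ and the trivial bound $T\tau$. The lower bound uses the following reduction.

**Lemma 3.** *Let $n\ge0$ and $v\le\varepsilon$. Suppose $\Pi_0,\Pi_1$ are $n$-indistinguishable priors supported on $\{F\le v\}$ and $\{v+\gamma\le F\le\tau\}$, respectively. Then*
$$\mathrm{Reg}^*_T(\varepsilon)\ge c\gamma\min\{T,G(n+1)\}.$$

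*Proof.* Let $T'=\min\{T,\lfloor2G(n+1)/3\rfloor\}$, and draw all models independently from $\Pi_1$. Some model $g$ is selected at most $T'/G$ times in expectation during the first $T'$ steps. With probability at least $1/3$, it is selected fewer than $3T'/(2G)\le n+1$ times.

This event is determined by the first $n$ samples of $g$, the other models' samples and the evaluator's randomness. If $g$ is drawn from $\Pi_0$ instead, the event still has probability at least $1/12$. The pool is then admissible, and on the event the regret is at least $\gamma T'/4$. ∎

**(1) The term $G\tau$.** Take $n=0$, the generator $\mathcal N(0,R)$, and the point mass at $0$. This gives $\mathrm{Reg}^*_T(\varepsilon)\ge cG\tau$.

**(2) The term $\sqrt{GT\varepsilon(\varepsilon+\rho)}$.** Put $n=\lceil T/G\rceil$, $t=\sqrt{\varepsilon/2}$ and $\sigma=\sqrt\rho+t$. Replace the first coordinate of $\mathcal N(0,R)$ by either $\mathcal N(t,\sigma^2)$ or $\mathcal N(t+\sigma/(2\sqrt n),\sigma^2)$.

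The first generator has score $\varepsilon$. The second has score at least $\varepsilon+t\sigma/\sqrt n$, and at most $\tau$ because $t\le\sqrt\tau/4$. The Kullback–Leibler divergence for $n$ samples is $1/8$, so Pinsker's inequality makes them $n$-indistinguishable. Lemma 3 gives
$$\mathrm{Reg}^*_T(\varepsilon)\ge cTt\sigma/\sqrt n\ge c\sqrt{GT\varepsilon(\varepsilon+\rho)}.$$

**(3) The dimension term.** For bounded $d$, this term is $O(G\tau)$, so assume that $d$ is large. Let $n$ be $\lceil T/G\rceil$ clipped to $[n_-,n_+]$, where
$$n_-=\lceil C_2\log d\rceil,\qquad n_+=\lfloor d/(4C_2^2\log^4d)\rfloor.$$
With $\vartheta$ as in Theorem 4, put $\Delta=\min\{\varepsilon/\vartheta,\tau/C_2\}$. Then
$$\mathrm{Reg}^*_T(\varepsilon)\ge c\Delta\min\{T,Gn\}.\tag{9}$$
If $\Delta\ge2\tau/d$, this follows from Theorem 4 and Lemma 3 with $v=\vartheta\Delta$ and $\gamma=\Delta/2$. Otherwise it follows from step (1), since $n\le d$.

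If $T/G\le n_+$, then $T\le Gn\le CT\log d$. The right side of (9) is then at least
$$c\min\{T\tau,\ \varepsilon\sqrt{GdT}/\log^{5/2}d\}.$$
If $T/G>n_+$, then $n=n_+$ and $\Delta\ge c\varepsilon$, so it is at least $c\varepsilon Gd/\log^4d$.

The largest of the three lower bounds is at least $c\mathcal R/\log^4d$. ∎

### B.2 Proof of Theorem 4: Price of Tolerance

Put
$$L=\lceil3\log_2d\rceil,\qquad M=\sqrt{d/(80n)},\qquad p=\lfloor d/2\rfloor,\qquad m=d-p+1.$$
For large $C_2$, the hypotheses imply $2L\le n\le m$ and $M\ge12L^2$. We use two lemmas, proved in B.3.

**Lemma 4 (Moment matching).** *There is a signed measure $\sigma$ on $[1,M]$ with $\int x\,d|\sigma|\le\omega:=2L^2/M$ such that every polynomial $P$ of degree at most $L$ satisfies*
$$\tfrac12P(\tfrac12)+\tfrac12P(-\tfrac12)-P(0)=\int(P(x)-P(0))\,d\sigma(x).$$

**Lemma 5 (One random spike).** *Let $P_\theta$ be the law of $n$ samples from $\mathcal N(0,I_m+\theta vv^\top)$, averaged over one uniform unit vector $v$. If probability measures $\nu_0,\nu_1$ on $[-\frac12,M]$ share their first $L$ moments, then*
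$$\mathrm{TV}\Big(\int P_\theta\,d\nu_0,\int P_\theta\,d\nu_1\Big)\le5\cdot2^{-L}.$$

Put $\alpha=120\Delta/\tau$. For $C_2\ge2400$, we have $240/d\le\alpha\le1/20$. Complete each of
$$\nu_0=\alpha\sigma_+,\qquad\nu_1=\alpha\big(\tfrac12\delta_{1/2}+\tfrac12\delta_{-1/2}+\sigma_-\big)$$
to a probability measure by an atom at $0$. By Lemma 4, their first $L$ moments agree.

Under prior $j$, draw $\theta_1,\dots,\theta_p$ independently from $\nu_j$, draw a Haar orthogonal matrix $O$, and set
$$\Sigma=\frac\tau d\,O\,\mathrm{diag}(1+\theta_1,\dots,1+\theta_p,1,\dots,1)\,O^\top.$$

**(1) Total variation.** Change the law of one $\theta_i$ at a time, revealing the other $p-1$ values and their eigenvectors. Given this information, the sample coordinates along those eigenvectors are independent of the rest and have the same law in both cases. On the $m$-dimensional complement, the problem is that of Lemma 5, up to scale. Hence the two sample laws are within $5p2^{-L}\le5/d^2\le0.1$.

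**(2) Separation of the scores.** We have $F=\frac\tau d\sum_if(\theta_i)$, where $f(\theta)=(\sqrt{1+\theta}-1)^2$. Note that $f(\theta)\le|\theta|$ and $f(\pm\frac12)\ge1/20$.

Under prior $0$, $\mathbb EF\le\tau\alpha\omega/2$. With probability at least $0.95$, therefore,
$$F\le10\tau\alpha\omega=2400\Delta L^2/M\le\vartheta\Delta.$$

Under prior $1$, $\mathbb EF\le\tau\alpha$, so $F\le\tau$ with probability at least $0.95$. The number of $\theta_i$ equal to $\pm\frac12$ is binomial with mean at least $\alpha d/3\ge80$. By Chebyshev's inequality, it is at least $\alpha d/6$ with probability at least $0.95$. In that case $F\ge\tau\alpha/120=\Delta$.

Conditioning the priors on these events gives the required supports and adds at most $0.15$ to the total variation. ∎

### B.3 Auxiliary Lemmas

**Proof of Lemma 4.** Write $P(x)=P(0)+xq(x)$. The left side of the claimed identity is then $\frac14(q(\frac12)-q(-\frac12))$.

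Markov's polynomial inequality states that $\|q'\|_\infty\le\lambda\|q\|_\infty$ on $[1,M]$ for degree at most $L$, where
$$\lambda=\frac{2L^2}{M-1}\le\frac{4L^2}M\le\frac13.$$
If $|q|\le1$ on $[1,M]$, iteration gives $|q^{(j)}(1)|\le\lambda^j$. Taylor expansion at $1$ then gives $|q'|\le\lambda e^{3\lambda/2}\le2\lambda$ on $[-\frac12,\frac12]$.

The functional $q\mapsto\frac14(q(\frac12)-q(-\frac12))$ therefore has norm at most $\lambda/2\le\omega$. By the Hahn–Banach and Riesz theorems, it is integration against a signed measure $\sigma'$ on $[1,M]$ with $|\sigma'|([1,M])\le\omega$. Take $d\sigma=d\sigma'/x$. ∎

**Proof of Lemma 5.** Let $X$ be the $n\times m$ sample matrix and $p_\theta=dP_\theta/dP_0$. Function norms are taken under $P_0$. We approximate $p_\theta$ in $L^1$ by a polynomial in $\theta$.

For $\theta\ge0$ and $z\sim\mathcal N(0,I_n)$,
$$p_\theta(X)=\mathbb E_{v,z}\exp\big(\sqrt\theta\,z^\top Xv-\theta\|z\|^2/2\big).\tag{10}$$
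For every $\theta>-1$, we also have
$$p_\theta(X)=(1+\theta)^{-n/2}\,\mathbb E_v\exp\Big(\frac{\theta\|Xv\|^2}{2(1+\theta)}\Big),$$
which is analytic in the disc $|\theta|<1$. Its Taylor series is $\sum_j\theta^j\varphi_j(X)$. Applying the Hermite generating function to (10), where odd terms vanish by symmetry, gives
$$\varphi_j(X)=\frac1{(2j)!}\mathbb E_{v,z}\Big[\|z\|^{2j}\,\mathrm{He}_{2j}\big(z^\top Xv/\|z\|\big)\Big].$$

Write $[n]_j=n(n+2)\cdots(n+2j-2)=\mathbb E\|z\|^{2j}$. With independent copies $z',v'$, the Hermite covariance identity gives
$$\|\varphi_j\|_2^2=\frac{\mathbb E\langle z,z'\rangle^{2j}\;\mathbb E\langle v,v'\rangle^{2j}}{(2j)!}=\frac{((2j-1)!!)^2}{(2j)!}\frac{[n]_j}{[m]_j}\le\frac{[n]_j}{[m]_j}\le1.$$

Now restrict the expectation in (10) to $\|z\|^2\le10n$. The norm and direction of $z$ are independent, so the result is the entire series $\widetilde p_\theta=\sum_j\kappa_j\theta^j\varphi_j$, with
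$$\kappa_j=\frac{\mathbb E[\|z\|^{2j}\mathbf 1\{\|z\|^2\le10n\}]}{[n]_j}=\mathbb P(\chi^2_{n+2j}\le10n).$$
A Chernoff bound gives $1-\kappa_j\le2^ne^{-10n/4}\le e^{-n}$ for $j\le n/2$. For $\theta\ge0$, we obtain $\|p_\theta-\widetilde p_\theta\|_1=1-\kappa_0\le e^{-n}$. For $-\frac12\le\theta<0$,
$$\|p_\theta-\widetilde p_\theta\|_1\le\sum_j(1-\kappa_j)2^{-j}\le2e^{-n}+2\cdot2^{-n/2}.$$
Both bounds are at most $4\cdot2^{-L}$, since $n\ge2L$.

Finally, $\kappa_j^2\le\kappa_j\le(10n)^j/[n]_j$ and $m\ge d/2$, so
$$\kappa_j\|\varphi_j\|_2\le(10n/m)^{j/2}\le(2M)^{-j}.$$
For $|\theta|\le M$, the terms of $\widetilde p_\theta$ of degree above $L$ thus have total norm at most $2^{-L}$.

Throughout $[-\frac12,M]$, the density $p_\theta$ is therefore within $5\cdot2^{-L}$ in $L^1$ of $\sum_{j\le L}\kappa_j\theta^j\varphi_j$. This polynomial has the same integral under $\nu_0$ and $\nu_1$, which proves the lemma. ∎
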